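# Smoothing the followers' response in multi-leader–multi-follower games: convergence without the Jacobian inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the followers in a multi-leader–multi-follower game (MLMFG) have a unique equilibrium, the leaders face a nonsmooth Nash game. Hori, Tsuyuguchi and Fukuda smooth the followers' response and prove that limits of stationary equilibria of the smoothed games are Clarke stationary. They assume that limits of the smoothed partial Jacobians belong to the partial Clarke Jacobians. We determine what holds without this assumption.

After almost every linear and bilinear perturbation of the costs, the smoothed equilibria form finitely many smooth curves that converge at the rate $O(\varepsilon)$. The number of curves is odd if the strategy sets are convex. Each limit lies in the closure of every leader's set of Clarke stationary profiles. It is Clarke stationary for a leader with at least $\min\{m,n\}$ variables, where $n$ and $m$ count all leader and follower variables, and this threshold is exact. In all dimensions, it is Bouligand stationary if the reduced costs are regular nearby. Finally, we give an open set of three-leader games with no Clarke stationary equilibrium, so no method can dispense with the closure in general.

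## 1 Introduction

In an MLMFG, several leaders choose their strategies simultaneously, anticipating the Nash equilibrium that the followers will then play. The model is used for electricity markets and other oligopolies; see the survey [16]. If the followers' equilibrium $y(x)$ is unique for each profile $x=(x^1,\dots,x^N)$ of the leaders, it can be substituted into the leaders' costs. The resulting reduced costs $\Theta^\nu$ are typically nonsmooth and nonconvex.

A standard remedy is to replace $y$ by a smooth approximation $y_\varepsilon$. For one leader, this goes back to Facchinei, Jiang and Qi [9] and Chen and Fukushima [4]. Hu and Fukushima [15] treated games with shared linear complementarity constraints, and Herty, Steffensen and Thünen [12] treated quadratic games with an explicit response. Hori, Tsuyuguchi and Fukuda [14] allow general nonlinear followers. Their main theorem concerns stationary equilibria $x^k\to x^*$ of the smoothed games with $\varepsilon_k\downarrow0$, and assumes the *Jacobian inclusion*

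$$
\text{every accumulation point of }\nabla_{x^\nu}y_{\varepsilon_k}(x^k)\text{ belongs to }\partial_{x^\nu}y(x^*) \tag{JI}
$$

for every leader $\nu$. It concludes that $x^*$ is a Clarke (C-) stationary Nash equilibrium, and a Bouligand (B-) stationary one if the reduced costs are regular.

Later work has taken other routes. Hori, Okuno and Fukuda [13] replace the response function by a Nikaido–Isoda penalty. Chen, Zhang and Zhang [5] obtain a multiplier form of stationarity for a single leader. Xiao [22] applies randomized smoothing to potential games, and passes to Clarke stationarity under a continuity assumption on the subdifferentials. To our knowledge, it has not been determined when (JI) holds in a game, or what can be said about the limit when it fails.

The main difficulty is specific to games. The set $\partial_{x^\nu}\Theta^\nu(x^*)$ is computed with the rivals fixed at $x^{*,-\nu}$, but the rivals move along the sequence. Partial Clarke subdifferentials need not have closed graphs under such motion; see [10, Appendix A.5] for an example. Moreover, at an equilibrium the number of degenerate follower constraints can exceed the number of variables of a leader, and perturbing the data does not prevent this.

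In this paper, we analyze the method of [14], unchanged, without assuming (JI). Our contributions are as follows.

1. We show that, under a rank condition, each limit is C-stationary when the graph of the partial subdifferential is closed, and B-stationary when the reduced costs are regular nearby (Theorem 4.7). The condition involves only the followers' data. It holds at every point after almost every linear perturbation of their costs (Proposition 4.8).
2. For almost every perturbation of a smooth game, we describe all smoothed equilibria for small $\varepsilon$ and their rate of convergence. Every limit can be approximated, for each leader, by feasible profiles at which that leader is exactly C-stationary. If $n_\nu\ge\min\{m,n\}$, then (JI) holds for leader $\nu$ (Theorem 4.12).
3. We show that the threshold cannot be lowered (Theorem 5.1), that C-stationary equilibria can fail to exist on an open set of perturbations (Theorem 5.2), and that the exceptional null set is needed even for one leader (Example 5.3).

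Several ingredients have single-leader precedents. The rank condition is the MPEC-LICQ for the followers' KKT system, and genericity of the MPEC-LICQ is due to Scholtes and Stöhr [21]. Bouza and Still [3] proved generic local uniqueness and the rate $O(\varepsilon)$ for minimizers of smoothed programs with complementarity constraints. Computing Clarke subgradients from smooth pieces of the response is standard in implicit programming [18], and the oddness statement follows the pattern of Harsanyi [11]. The main new step is Lemma 4.5, which handles leaders with too few variables.

Section 2 collects the tools, and Section 3 defines the game. Section 4 proves the convergence results, Section 5 shows their sharpness, and Section 6 concludes.

## 2 Preliminaries

We write $DF$ for the Jacobian of $F$ and $\nabla F=DF^\top$. Positive (semi)definite matrices need not be symmetric. Their principal minors are positive (nonnegative). "Smooth" means $C^\infty$, and manifolds are smooth and embedded.

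For a locally Lipschitz map $F$, the Clarke Jacobian $\partial F(x)$ is the convex hull of all limits of $\nabla F(x^j)$, where $x^j\to x$ through points of differentiability. For a real-valued function $\psi$, any null set may be excluded in this definition [6, Theorem 2.5.1]. The function
$$\psi^\circ(x;d)=\max\{\xi^\top d\mid\xi\in\partial\psi(x)\}$$
is upper semicontinuous in $x$ [6, Propositions 2.1.1 and 2.1.2]. We call $\psi$ *regular* at $x$ if the directional derivative $\psi'(x;d)$ exists and equals $\psi^\circ(x;d)$ for all $d$.

For a closed set $X$, let $\mathcal T_X$ be the tangent cone and $\mathcal N_X$ the limiting normal cone. The graph of $\mathcal N_X$ is closed. The set is *regular* if $\mathcal N_X(x)$ is the polar of $\mathcal T_X(x)$ at every $x\in X$. Convex sets are regular.

We use three classical facts.

* **Sard's theorem.** The critical values of a smooth map from a manifold to $\mathbb R^d$ form a null set. If the manifold has dimension at most $d$, the map also sends null sets to null sets.
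* **Submersion theorem.** If a smooth map $\Psi$ has a surjective derivative at a zero $\bar w$, then for every vector $r$ the equation $\Psi(w)=\rho r$ has solutions that converge to $\bar w$ as $\rho\to0$.
* **Degree** [7, Chapter 1]. If a continuous map of $\mathbb R^n$ differs from the identity by a bounded map and has finitely many zeros, their local degrees sum to $1$. The local degree is $\pm1$ at a zero near which the map is injective.

## 3 The multi-leader–multi-follower games

Leader $\nu\in\{1,\dots,N\}$ chooses $x^\nu\in X^\nu\subset\mathbb R^{n_\nu}$ and has cost $\theta^\nu(x,y)$. Given $x\in X:=\prod_\nu X^\nu\subset\mathbb R^n$, follower $\omega\in\{1,\dots,M\}$ solves
$$\min_{y^\omega\in\mathbb R^{m_\omega}}\ \gamma^\omega(x,y^\omega,y^{-\omega})\quad\text{s.t.}\quad g^\omega(x,y^\omega)\le0 .$$
We stack the strategies into $y\in\mathbb R^m$, the constraints into $g(x,y)\in\mathbb R^l$, and the gradients $\nabla_{y^\omega}\gamma^\omega$ into $G(x,y)$. Let $Y(x):=\{y\mid g(x,y)\le0\}$.

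The following assumption is in force throughout. It is the setting of [14] without (JI). We state it on a neighborhood of $X$, and make explicit the smoothness and the convexity of the constraints used there.

**Assumption 3.1.** There is an open set $U\supset X$ such that the following hold for all $\nu$, $\omega$ and $x\in U$:

* (L1) $\theta^\nu$ is continuously differentiable.
* (L2) $X^\nu$ is nonempty, compact and regular.
* (F1) $\gamma^\omega$ and $g^\omega$ are smooth, and each $g_i(x,\cdot)$ is convex.
* (F2) $Y(x)$ is nonempty and compact.
* (F3) At each $y\in Y(x)$, the gradients $\nabla_yg_i$ of the active constraints are linearly independent.
* (F4) $D_yG(x,y)$ is positive definite for every $y$.

The followers then have a unique equilibrium $y(x)$, which is locally Lipschitz on $U$ (Proposition 4.1). Put $\Theta^\nu(x):=\theta^\nu(x,y(x))$. The symbol $\partial_{x^\nu}$ and the phrase "regular in $x^\nu$" refer to the function of $x^\nu$ obtained by fixing $x^{-\nu}$.

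**Definition 3.2.** The set of profiles that are *C-stationary for leader $\nu$* is
$$\mathcal R^\nu:=\{x\in X\mid 0\in\partial_{x^\nu}\Theta^\nu(x)+\mathcal N_{X^\nu}(x^\nu)\}.$$
A profile $x\in X$ is *B-stationary for leader $\nu$* if the directional derivative of $\Theta^\nu(\cdot,x^{-\nu})$ at $x^\nu$ is nonnegative on $\mathcal T_{X^\nu}(x^\nu)$. A *C-* or *B-stationary Nash equilibrium* has the respective property for every leader.

If $x\in\mathcal R^\nu$ and $\Theta^\nu$ is regular in $x^\nu$ at $x$, then $x$ is B-stationary for leader $\nu$. Indeed, some subgradient $\xi$ satisfies $\xi^\top d\ge0$ on the tangent cone, and the directional derivative is at least $\xi^\top d$.

**Definition 3.3.** For $p=(a,E,q)\in\mathbb R^m\times\mathbb R^{m\times n}\times\mathbb R^n$, the *$p$-perturbed game* has the costs
$$\gamma^\omega-(a^\omega+E^\omega x)^\top y^\omega,\qquad \theta^\nu-(q^\nu)^\top x^\nu,$$
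where $E^\omega$ is the block of rows of $E$ belonging to follower $\omega$.

The constraints are not perturbed, so Assumption 3.1 holds for every $p$.

## 4 The smoothing method and its convergence

### 4.1 Smoothing method

Let $\mathcal L(x,y,\lambda):=G(x,y)+\nabla_yg(x,y)\lambda$. The smoothed Fischer–Burmeister equations of [14] are equivalent to

$$
\mathcal L(x,y,\lambda)=0,\qquad z=-g(x,y)\ge0,\qquad\lambda\ge0,\qquad\lambda_iz_i=\varepsilon^2\quad(i=1,\dots,l). \tag{1}
$$

**Proposition 4.1** ([14, Section 4.1], building on [9, 17]). *For $\varepsilon\ge0$ and $x\in U$, system (1) has a unique solution $(y_\varepsilon(x),z_\varepsilon(x),\lambda_\varepsilon(x))$. It is locally Lipschitz in $(\varepsilon,x)$, and continuously differentiable in $x$ for $\varepsilon>0$. The vector $y_0(x)$ is the unique equilibrium of the followers.*

We omit the subscript when $\varepsilon=0$. For $\varepsilon>0$, let $\Theta^\nu_\varepsilon(x):=\theta^\nu(x,y_\varepsilon(x))$ and $F_\varepsilon:=(\nabla_{x^\nu}\Theta^\nu_\varepsilon)_{\nu=1}^N$. The set of stationary Nash equilibria of the smoothed game is
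$$\mathcal E_\varepsilon:=\{x\in X\mid -F_\varepsilon(x)\in\mathcal N_X(x)\},\qquad \mathcal N_X(x)=\prod_\nu\mathcal N_{X^\nu}(x^\nu).$$

We first write $Dy_\varepsilon$ in a form that survives the limit. At a point $(x,y,\lambda)$, define
$$L:=D_y\mathcal L,\quad B:=D_x\mathcal L,\quad A:=\nabla_yg,\quad S:=A^\top L^{-1}A,\quad Q:=A^\top L^{-1}B-D_xg .$$
If $\lambda\ge0$, then $L$ is positive definite and $S$ is positive semidefinite. If also $y\in Y(x)$, then (F3) makes the principal submatrix of $S$ on the active constraints positive definite. For $t\in\mathbb R^l$, put
$$T:=\operatorname{diag}(t),\qquad K(t):=I-T+TS,\qquad P(t):=K(t)^{-1}T .$$
The next lemma uses a determinant argument familiar from weighted least squares [1].

**Lemma 4.2.** *Let $S$ be positive semidefinite, let $S_{JJ}$ be positive definite for an index set $J$, and let $t\in[0,1]^l$.*

*(a) If $t_i<1$ for all $i\notin J$, then $K(t)$ is nonsingular.*

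*(b) If $t_i=0$ for all $i\notin J$, then $P(t)$ is a convex combination of the matrices $P(e)$, where $e$ ranges over the vertices of the smallest face of $[0,1]^l$ containing $t$.*

*Proof.* Row $i$ of $[K(t),T]$ is affine in $t_i$ and independent of the other coordinates. By Cramer's rule, $\det K(t)$ and the entries of $\operatorname{adj}(K(t))T$ are therefore affine in each $t_i$. Any such function $f$ satisfies
$$f(t)=\sum_{e\in\{0,1\}^l}\pi_e(t)f(e),\qquad \pi_e(t):=\prod_{e_i=1}t_i\prod_{e_i=0}(1-t_i).$$
The number $\det K(e)$ is the principal minor of $S$ on the support of $e$. It is nonnegative, and positive if the support lies in $J$. The vertex with support $\{i\mid t_i=1\}$ has $\pi_e(t)>0$, which proves (a).

In case (b), every $e$ with $\pi_e(t)>0$ belongs to the stated face and has support in $J$. Hence $P(t)$ is the average of these $P(e)$ with weights $\pi_e(t)\det K(e)/\det K(t)$. ∎

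On the open set of $(x,y,\lambda,t)$ where $L$ and $K(t)$ are nonsingular, define
$$W:=-L^{-1}\bigl(B-AP(t)Q\bigr),\qquad F^\nu:=\nabla_{x^\nu}\theta^\nu+W_\nu^\top\nabla_y\theta^\nu,\qquad F:=(F^\nu)_{\nu=1}^N.$$
A subscript $\nu$ on a matrix selects the columns belonging to $x^\nu$. Note that

$$
F^\nu=b^\nu+Q_\nu^\top P(t)^\top c^\nu,\qquad c^\nu:=A^\top L^{-\top}\nabla_y\theta^\nu, \tag{2}
$$

where $b^\nu$ does not depend on $t$.

Linearizing $\mathcal L=0$ and $z=-g$ gives $dy=-L^{-1}(B\,dx+A\,d\lambda)$ and $dz=Q\,dx+S\,d\lambda$. Together with these equations,

$$
(I-T)\,d\lambda+T\,dz=0\quad\text{implies}\quad d\lambda=-P(t)Q\,dx\ \text{ and }\ dy=W\,dx. \tag{3}
$$

For $x\in U$, partition the constraints into
$$\alpha(x):=\{i\mid\lambda_i(x)>0\},\quad\beta(x):=\{i\mid\lambda_i(x)=z_i(x)=0\},\quad\kappa(x):=\{i\mid z_i(x)>0\},$$
and let
$$\mathcal C(x):=\{t\in[0,1]^l\mid t_i=1\text{ on }\alpha(x),\ t_i=0\text{ on }\kappa(x)\}.$$
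For $t\in\mathcal C(x)$, we write $W(x,t)$ and $F(x,t)$ for the values at $(x,y(x),\lambda(x),t)$. They are defined by Lemma 4.2. The graph of $\mathcal C$ over $X$ is closed, so the set
$$\mathcal Z:=\{(x,t)\mid x\in X,\ t\in\mathcal C(x),\ -F(x,t)\in\mathcal N_X(x)\}$$
is compact. For $\varepsilon>0$, let $t_\varepsilon(x)\in(0,1)^l$ have the entries $\lambda_i/(\lambda_i+z_i)$, evaluated at the solution of (1).

**Lemma 4.3.** *Let $\varepsilon_k\downarrow0$, $x^k\in\mathcal E_{\varepsilon_k}$ and $(x^k,t_{\varepsilon_k}(x^k))\to(x^*,t)$. Then $(x^*,t)\in\mathcal Z$, $Dy_{\varepsilon_k}(x^k)\to W(x^*,t)$ and $F_{\varepsilon_k}(x^k)\to F(x^*,t)$.*

*Proof.* Differentiating $\lambda_iz_i=\varepsilon^2$ gives the premise of (3) with the weights $t_\varepsilon(x)$. Thus $Dy_\varepsilon(x)$ and $F_\varepsilon(x)$ are the values of $W$ and $F$ at $(x,y_\varepsilon(x),\lambda_\varepsilon(x),t_\varepsilon(x))$. Proposition 4.1 gives $t\in\mathcal C(x^*)$. The claims follow from continuity and the closedness of the graph of $\mathcal N_X$. ∎

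### 4.2 Convergence under a rank condition

Fix $\bar x\in U$, with index sets $\alpha,\beta,\kappa$, and evaluate the matrices at $\bar w:=(\bar x,y(\bar x),\lambda(\bar x))$. The *rank condition* at $\bar x$ is

$$
\delta\in\mathbb R^l,\quad\delta_\kappa=0,\quad(S^\top\delta)_\alpha=0,\quad Q^\top\delta=0\quad\Longrightarrow\quad\delta=0. \tag{RC}
$$

Replacing $Q$ by $Q_\nu$ gives the stronger condition (RC$_\nu$).

To interpret these conditions, let
$$\Psi(x,y,\lambda):=(\mathcal L,\ g_{\alpha\cup\beta},\ \lambda_{\beta\cup\kappa})\in\mathbb R^{m+l+|\beta|}.$$
A left null vector of $D\Psi(\bar w)$ is a triple $(u,\delta,\xi)$ with $\delta_\kappa=0$, $\xi_\alpha=0$ and
$$L^\top u+A\delta=0,\qquad A^\top u+\xi=0,\qquad B^\top u+\nabla_xg\,\delta=0 .$$
Eliminating $u$ gives $\xi=S^\top\delta$ and $Q^\top\delta=0$. Hence (RC) says that $D\Psi(\bar w)$ is surjective, and (RC$_\nu$) says that it remains so with $x^{-\nu}$ fixed. In particular, (RC) implies $|\beta|\le n$, and (RC$_\nu$) implies $|\beta|\le n_\nu$.

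For $t\in\mathcal C(\bar x)$, define a vector $r(t)$ in the target space of $\Psi$ as follows. For $i\in\beta$, its $g_i$-entry is $-1$ if $t_i=0$, and its $\lambda_i$-entry is $1$ if $t_i=1$. All other entries vanish. Suppose that $(x,y,\lambda)$ is close to $\bar w$ and $\Psi(x,y,\lambda)=\rho\,r(t)$ with $\rho>0$. Then $(y,\lambda)$ solves (1) with $\varepsilon=0$, so it equals $(y(x),\lambda(x))$, and

$$
\alpha(x)=\{i\mid t_i=1\},\qquad\beta(x)=\{i\mid 0<t_i<1\},\qquad\kappa(x)=\{i\mid t_i=0\}. \tag{4}
$$

**Lemma 4.4.** *(a) There are smooth maps $y^e$ near $\bar x$, indexed by the vertices $e$ of $\mathcal C(\bar x)$, with $Dy^e(\bar x)=W(\bar x,e)$. At each $x$ near $\bar x$, we have $y(x)=y^e(x)$ for the vertex $e$ with support $\alpha(x)$.*

*(b) If (RC$_\nu$) holds at $\bar x$, then for every $t\in\mathcal C(\bar x)$,*
$$W_\nu(\bar x,t)^\top\in\partial_{x^\nu}y(\bar x),\qquad F^\nu(\bar x,t)\in\partial_{x^\nu}\Theta^\nu(\bar x).$$

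*Proof.* (a) Let $J$ be the support of $e$. Consider the system $\mathcal L=0$, $g_J=0$, $\lambda_i=0$ for $i\notin J$. Its Jacobian in $(y,\lambda)$ is nonsingular at $\bar w$, because $L$ and $K(e)$ are. The implicit function theorem defines $y^e$, and (3) gives its derivative. For $x$ near $\bar x$, we have $\alpha\subset\alpha(x)\subset\alpha\cup\beta$, and $(y(x),\lambda(x))$ solves the system with $J=\alpha(x)$. Local uniqueness gives the claim.

(b) Fix a vertex $e$. By the submersion theorem, $\Psi=\rho\,r(e)$ has solutions with $x^{-\nu}=\bar x^{-\nu}$ that tend to $\bar w$ as $\rho\downarrow0$. By (4), strict complementarity holds at these points, so $y=y^e$ near each of them. Letting $\rho\downarrow0$ proves both inclusions for $t=e$. Since $W$ and $F^\nu$ are affine in $P(t)$ and the Clarke sets are convex, Lemma 4.2(b) extends the inclusions to all $t$. ∎

Lemma 4.4(b) does not apply when $|\beta|>n_\nu$. The next lemma changes the weights $t$, without changing leader $\nu$'s gradient, so that (RC$_\nu$) holds for the index sets in (4). It needs no rank condition. The sign condition in its proof is the multiplier form of C-stationarity of Scheel and Scholtes [20].

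**Lemma 4.5.** *For every $t\in\mathcal C(\bar x)$ and every $\nu$, there is $t'\in\mathcal C(\bar x)$ with $F^\nu(\bar x,t')=F^\nu(\bar x,t)$ and the following property: (RC$_\nu$) holds at every $x$ near $\bar x$ whose index sets are given by (4) with $t'$ in place of $t$.*

*Proof.* Put $c:=c^\nu$ and $\xi(\eta):=c-S^\top\eta$. The set $H:=\{P(\tilde t)^\top c\mid\tilde t\in\mathcal C(\bar x)\}$ is compact. We claim that

$$
H=\{\eta\in\mathbb R^l\mid\eta_\kappa=0,\ \ \xi(\eta)_\alpha=0,\ \ \eta_i\,\xi(\eta)_i\ge0\text{ for }i\in\beta\}. \tag{5}
$$

Let $\eta=P(\tilde t)^\top c$ and $u:=K(\tilde t)^{-\top}c$. Then $\eta=\tilde Tu$ and $\xi(\eta)=(I-\tilde T)u$, so $\eta$ belongs to the right-hand side. Conversely, take $\eta$ in the right-hand side and put $u:=\eta+\xi(\eta)$. Define $\tilde t\in\mathcal C(\bar x)$ by setting, for $i\in\beta$,

$$
\tilde t_i:=0\ \text{ if }\eta_i=0,\qquad\tilde t_i:=\eta_i/u_i\in(0,1]\ \text{ otherwise}. \tag{6}
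$$

Then $\eta=\tilde Tu$ and $K(\tilde t)^\top u=u-\eta+S^\top\eta=c$. Thus $\eta=P(\tilde t)^\top c$, which proves (5).

Let $\eta'$ maximize the Euclidean norm on the nonempty compact set
$$H':=\{\eta\in H\mid Q_\nu^\top\eta=Q_\nu^\top P(t)^\top c\},$$
and obtain $t'$ from $\eta'$ by (6). By (2), $F^\nu(\bar x,t')=F^\nu(\bar x,t)$. Let $\alpha'\supset\alpha$, $\beta'\subset\beta$ and $\kappa'\supset\kappa$ be the sets in (4) for $t'$. By construction,
$$\eta'_{\kappa'}=0,\qquad\xi(\eta')_{\alpha'}=0,\qquad\eta'_i\,\xi(\eta')_i>0\quad(i\in\beta').$$
Suppose that $\delta\ne0$ satisfies

$$
\delta_{\kappa'}=0,\qquad(S^\top\delta)_{\alpha'}=0,\qquad Q_\nu^\top\delta=0. \tag{7}
$$

For small $\rho>0$, both vectors $\eta'\pm\rho\delta$ satisfy the equalities and strict inequalities displayed for $\eta'$. By (5), both lie in $H'$. One of them is longer than $\eta'$, a contradiction.

The coefficient matrix of (7) therefore has full column rank at $\bar x$. By continuity, it has full column rank at all nearby $x$. If $x$ has the index sets $\alpha',\beta',\kappa'$, this is (RC$_\nu$) at $x$. ∎

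Define the outer limit of the partial subdifferentials, with no convex hull taken:
$$\widehat\partial_\nu\Theta^\nu(\bar x):=\Bigl\{\lim_j\xi^j\ \Big|\ \xi^j\in\partial_{x^\nu}\Theta^\nu(x^j),\ x^j\to\bar x\text{ in }U\Bigr\}.$$

**Lemma 4.6.** *If $\Theta^\nu$ is regular in $x^\nu$ at all points of a neighborhood of $\bar x$ in $\mathbb R^n$, then $\widehat\partial_\nu\Theta^\nu(\bar x)=\partial_{x^\nu}\Theta^\nu(\bar x)$.*

*Proof.* Fix $d\in\mathbb R^n$ with $d^{-\nu}=0$, and put $h(x):=(\Theta^\nu)'(x;d)$. By regularity, $h(x)$ is the support function of $\partial_{x^\nu}\Theta^\nu(x)$ at $d^\nu$. It thus suffices to prove $\limsup_{x\to\bar x}h(x)\le h(\bar x)$.

Let $\Theta_e(x):=\theta^\nu(x,y^e(x))$ be the finitely many $C^1$ pieces from Lemma 4.4(a). Take $\ell<\limsup_{x\to\bar x}h(x)$ different from all the numbers $\nabla\Theta_e(\bar x)^\top d$. We work in a small open ball about $\bar x$ on which $\nabla\Theta_e^\top d\ne\ell$ for all $e$.

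If a piece $\Theta_e$ agrees with $\Theta^\nu$ at points $x+\rho_jd$ with $\rho_j\downarrow0$, then it agrees at $x$ and $h(x)=\nabla\Theta_e(x)^\top d$. Consequently, at each $x$ some piece matches both $\Theta^\nu(x)$ and $h(x)$. In particular, $h\ne\ell$ on the ball.

The function $\rho\mapsto h(x+\rho d)$ is right-continuous. Indeed, every sequence $\rho_j\downarrow0$ has a subsequence along which the matching piece at $x+\rho_jd$ is constant, and then
$$h(x+\rho_jd)=\nabla\Theta_e(x+\rho_jd)^\top d\to\nabla\Theta_e(x)^\top d=h(x).$$
It is also upper semicontinuous, by regularity and Section 2.

Choose $\rho_0>0$ so that the segment $[x,x+\rho_0d]$ lies in the ball for all $x$ near $\bar x$. If $h(x)>\ell$, then $h>\ell$ on this segment. Otherwise, let $\rho^*$ be the infimum of those $\rho\in[0,\rho_0]$ with $h(x+\rho d)<\ell$. Right-continuity and $h\ne\ell$ give $h(x+\rho^*d)<\ell$, so $\rho^*>0$. Upper semicontinuity then yields a smaller such $\rho$, a contradiction.

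Integration gives $\Theta^\nu(x+\rho d)-\Theta^\nu(x)\ge\ell\rho$ for $0\le\rho\le\rho_0$. Let $x\to\bar x$ through points with $h(x)>\ell$, and then let $\rho\downarrow0$. We obtain $h(\bar x)\ge\ell$, and $\ell$ can be taken arbitrarily close to the upper limit. ∎

**Theorem 4.7.** *Let $\varepsilon_k\downarrow0$, $x^k\in\mathcal E_{\varepsilon_k}$ and $x^k\to x^*$, and fix a leader $\nu$.*

*(a) If (RC$_\nu$) holds at $x^*$, then (JI) holds for $\nu$, and $x^*\in\mathcal R^\nu$.*

*(b) If (RC) holds at $x^*$, then*
$$0\in\widehat\partial_\nu\Theta^\nu(x^*)+\mathcal N_{X^\nu}(x^{*,\nu}).$$
*In particular, $x^*\in\mathcal R^\nu$ whenever $\widehat\partial_\nu\Theta^\nu(x^*)=\partial_{x^\nu}\Theta^\nu(x^*)$.*

*(c) If (RC) holds at $x^*$ and $\Theta^\nu$ is regular in $x^\nu$ on a neighborhood of $x^*$, then $x^*$ is C- and B-stationary for leader $\nu$.*

*Proof.* Every subsequence has a further subsequence along which $t_{\varepsilon_k}(x^k)$ converges to some $t$. By Lemma 4.3, $(x^*,t)\in\mathcal Z$ and the Jacobians converge to $W(x^*,t)$. Part (a) now follows from Lemma 4.4(b).

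For (b), take $t'$ from Lemma 4.5. By (RC), the equation $\Psi=\rho\,r(t')$ has solutions converging to $(x^*,y(x^*),\lambda(x^*))$ as $\rho\downarrow0$. Their $x$-parts $x_\rho$ have the index sets (4) for $t'$. Hence $t'\in\mathcal C(x_\rho)$, and (RC$_\nu$) holds at $x_\rho$. Lemma 4.4(b) gives
$$\partial_{x^\nu}\Theta^\nu(x_\rho)\ni F^\nu(x_\rho,t')\ \longrightarrow\ F^\nu(x^*,t')=F^\nu(x^*,t)\in-\mathcal N_{X^\nu}(x^{*,\nu}).$$
Part (c) follows from (b), Lemma 4.6 and the observation after Definition 3.2. ∎

### 4.3 Convergence for almost every game

For a partition $\sigma=(\alpha,\beta,\kappa)$ of $\{1,\dots,l\}$, let
$$\mathcal M_\sigma:=\{(x,y,\lambda)\mid x\in U,\ g_{\alpha\cup\beta}=0,\ g_\kappa<0,\ \lambda_\alpha>0,\ \lambda_{\beta\cup\kappa}=0\}.$$
By (F3), the $l+|\beta|$ defining equations have independent derivatives in $(y,\lambda)$. Thus $\mathcal M_\sigma$ is a manifold.

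**Proposition 4.8.** *For every $E$ and almost every $a$, the perturbed followers satisfy (RC) at every $x\in U$.*

*Proof.* By Sard's theorem, almost every $a$ is a regular value of $\mathcal L-Ex$ on each of the finitely many $\mathcal M_\sigma$. Appending the defining equations of $\mathcal M_\sigma$ shows that $D\Psi$ is surjective at every KKT point of the perturbed followers. ∎

The exceptional set in this proposition does not depend on the leaders' costs or strategy sets. To obtain rates and exact stationarity at feasible profiles, we need more structure on the leaders' side.

**Assumption 4.9.** Each $\theta^\nu$ is smooth. The graph of each $\mathcal N_{X^\nu}$ is a finite union of manifolds of dimension at most $n_\nu$, and those of dimension $n_\nu$ are relatively open in the graph.

The condition on $X^\nu$ holds for every closed semialgebraic set, and so for every polytope. The graph then has dimension at most $n_\nu$ by [8], and one takes a stratification of it [2, Chapter 9]. It also holds for sets given by finitely many smooth constraints with linearly independent active gradients. There the manifolds are obtained by fixing the active set and the support of the inequality multipliers. The dimension is $n_\nu$ exactly under strict complementarity, which persists nearby.

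Under Assumption 4.9, the graph of $\mathcal N_X$ is a finite union of products $\Lambda$ of these manifolds. Choose such a $\Lambda$, a partition $\sigma$, and the relative interior $\mathcal F$ of a face of the cube $\{t\in[0,1]^l\mid t_\alpha=1,\ t_\kappa=0\}$. The cube itself and its vertices count as faces. This gives finitely many manifolds
$$\mathcal M:=\{(x,v,y,\lambda,t)\mid(x,v)\in\Lambda,\ (x,y,\lambda)\in\mathcal M_\sigma,\ t\in\mathcal F\},$$
on which $F$ is smooth by Lemma 4.2, and

$$
\dim\mathcal M=\dim\Lambda+m-|\beta|+\dim\mathcal F\le n+m. \tag{8}
$$

We call the game *nondegenerate* if the following hold:

* (N1) Zero is a regular value of $(\mathcal L,F+v)$ on every $\mathcal M$.
* (N2) For each $\nu$, zero is a regular value of $(\mathcal L,F^\nu+v^\nu)$ on every $\mathcal M$.
* (N3) If $(x,t)\in\mathcal Z$ and $n_\nu\ge|\beta(x)|$, then (RC$_\nu$) holds at $x$.

Appending the defining equations of $\mathcal M$ turns (N1) and (N2) into the surjectivity of the derivatives of $(\Psi,F+v)$ and $(\Psi,F^\nu+v^\nu)$, as maps on $\Lambda\times\mathbb R^{m+l}\times\mathcal F$, at their zeros in $\mathcal M$.

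**Proposition 4.10.** *Under Assumption 4.9, the $p$-perturbed game is nondegenerate for almost every $p$.*

*Proof.* As objects depending on $(x,y,\lambda)$, the manifolds $\mathcal M$ and the matrices $L,A,S$ are unaffected by $p$. The perturbation replaces $\mathcal L$ by $\mathcal L-Ex-a$ and $Q$ by $Q-A^\top L^{-1}E$. It replaces $F$ by $F_E-q$, where $F_E$ is independent of $(a,q)$.

For fixed $E$, conditions (N1) and (N2) require $(a,q)$ and $(a,q^\nu)$ to be regular values of finitely many smooth maps. They hold for almost every $(a,q)$ by Sard's theorem. The set of $p$ for which they fail is $\sigma$-compact, hence measurable, and so it is null by Fubini's theorem.

For (N3), fix $\mathcal M$ and $\nu$ with $n_\nu\ge|\beta|$, and fix a point $w\in\mathcal M$. The space
$$\mathcal K:=\{\delta\mid\delta_\kappa=0,\ (S^\top\delta)_\alpha=0\}$$
has dimension $|\beta|$, since $S_{\alpha\alpha}$ is nonsingular. By (F3), $L^{-\top}A$ is injective on $\mathcal K$. As $E$ varies, the restriction of $Q_\nu^\top-E_\nu^\top L^{-\top}A$ to $\mathcal K$ therefore ranges over all linear maps $\mathcal K\to\mathbb R^{n_\nu}$. It is injective for all $E$ outside a proper algebraic set.

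By Fubini's theorem, the closed set of pairs $(w,E)$ for which injectivity fails is null in $\mathcal M\times\mathbb R^{m\times n}$. Every $p$ violating (N3) is the image of such a pair, for some $\mathcal M$ and $\nu$, under the smooth map
$$(w,E)\mapsto(\mathcal L-Ex,\ E,\ F_E+v).$$
By (8), the dimension of its domain is at most that of its target. The image is therefore null. ∎

We call $(\bar x,\bar t)\in\mathcal Z$ *simple* if it has three properties:

* $0<\bar t_i<1$ for all $i\in\beta=\beta(\bar x)$.
* With $\bar v:=-F(\bar x,\bar t)$, the pair $(\bar x,\bar v)$ lies in an $n$-dimensional manifold $\Lambda$ that is relatively open in the graph of $\mathcal N_X$.
* The map $\Phi_0:=(\Psi,F+v)$ on $\Lambda\times\mathbb R^{m+l}\times(0,1)^\beta$, with $t_\alpha=1$ and $t_\kappa=0$, has a bijective derivative at $(\bar x,\bar v,y(\bar x),\lambda(\bar x),\bar t_\beta)$.

**Lemma 4.11.** *Let the $\theta^\nu$ be smooth. A simple pair $(\bar x,\bar t)$ is isolated in $\mathcal Z$, and there is a smooth curve $x(\cdot)$ with $x(0)=\bar x$ such that the following hold for small $\varepsilon>0$.*

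*(a) $x(\varepsilon)\in\mathcal E_\varepsilon$, and $t_\varepsilon(x(\varepsilon))\to\bar t$ as $\varepsilon\downarrow0$.*

*(b) If $\varepsilon_k\downarrow0$, $x^k\in\mathcal E_{\varepsilon_k}$ and $(x^k,t_{\varepsilon_k}(x^k))\to(\bar x,\bar t)$, then $x^k=x(\varepsilon_k)$ for large $k$.*

*(c) On the graph of $\mathcal N_X$, the map $(x,v)\mapsto F_\varepsilon(x)+v$ is injective near $(x(\varepsilon),-F_\varepsilon(x(\varepsilon)))$.*

*(d) The distance from $(x(\varepsilon),y_\varepsilon(x(\varepsilon)))$ to $(\bar x,y(\bar x))$ has exact order $\varepsilon$ if $\beta\ne\emptyset$, and is $O(\varepsilon^2)$ otherwise.*

*Proof.* We extend $\Phi_0$ to a family $\Phi_\varepsilon$. Its first block is $\mathcal L$ and its last block is $F+v$. The other components are
$$
\begin{aligned}
&g_i+\varepsilon^2/\lambda_i&&(i\in\alpha),\qquad&&g_i+\varepsilon\sqrt{(1-t_i)/t_i}&&(i\in\beta),\\
&\lambda_i+\varepsilon^2/g_i&&(i\in\kappa),\qquad&&\lambda_i-\varepsilon\sqrt{t_i/(1-t_i)}&&(i\in\beta).
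\end{aligned}
$$
In $F$, we substitute $t_i=\lambda_i^2/(\lambda_i^2+\varepsilon^2)$ for $i\in\alpha$ and $t_i=\varepsilon^2/(g_i^2+\varepsilon^2)$ for $i\in\kappa$. The family is smooth near the base point, including at $\varepsilon=0$. For $\varepsilon>0$, all blocks but the last vanish exactly when $(y,\lambda,t)=(y_\varepsilon(x),\lambda_\varepsilon(x),t_\varepsilon(x))$. The last block then equals $F_\varepsilon(x)+v$.

By the inverse function theorem, the base point has an open neighborhood $\mathcal V$ on which $\Phi_\varepsilon$ is injective for all small $|\varepsilon|$. Moreover, $\Phi_\varepsilon$ has a unique zero in $\mathcal V$, which is smooth in $\varepsilon$. Its $x$-part is the required curve, and (a) follows.

In (b), Lemma 4.3 and the openness of $\Lambda$ show that $x^k$ lifts to a zero of $\Phi_{\varepsilon_k}$ in $\mathcal V$ for large $k$. In (c), nearby pairs $(x,v)$ lift to points of $\mathcal V$ at which $\Phi_\varepsilon=(0,F_\varepsilon(x)+v)$. Both claims follow from injectivity.

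Smoothness gives the bound $O(\varepsilon)$ in (d). For $i\in\beta$, the relation $g_i=-\varepsilon\sqrt{(1-t_i)/t_i}$ and the local Lipschitz continuity of $g_i$ give a matching lower bound. If $\beta=\emptyset$, then $\Phi_\varepsilon$ is even in $\varepsilon$, and so is its zero.

Finally, let $(x,t)\in\mathcal Z$ be close to $(\bar x,\bar t)$. Then $0<t_i<1$ on $\beta$, so $x$ has the same index sets as $\bar x$. The pair lifts to a zero of $\Phi_0$ in $\mathcal V$, and hence equals $(\bar x,\bar t)$. ∎

We can now prove the main result.

**Theorem 4.12.** *Suppose that Assumptions 3.1 and 4.9 hold. Every nondegenerate game, and hence the $p$-perturbed game for almost every $p$, has the following properties.*

*(a) The set $\mathcal Z$ is finite. There are $\bar\varepsilon>0$ and smooth curves $x_\zeta:[0,\bar\varepsilon)\to X$, indexed by $\zeta=(\bar x,\bar t)\in\mathcal Z$, with $x_\zeta(0)=\bar x$ and*
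$$\mathcal E_\varepsilon=\{x_\zeta(\varepsilon)\mid\zeta\in\mathcal Z\},\qquad|\mathcal E_\varepsilon|=|\mathcal Z|\qquad(0<\varepsilon<\bar\varepsilon).$$
*The curves converge at the rates in Lemma 4.11(d).*

*(b) If $X$ is convex, the number of curves is odd.*

*(c) Every limit $\bar x=x_\zeta(0)$ belongs to $\bigcap_\nu\operatorname{cl}\mathcal R^\nu$. Consequently, $\operatorname{dist}(x,\mathcal R^\nu)=O(\varepsilon)$ uniformly over $x\in\mathcal E_\varepsilon$, for every $\nu$.*

*(d) If $n_\nu\ge|\beta(\bar x)|$, then $\bar x\in\mathcal R^\nu$, and (JI) holds for $\nu$ along every sequence of smoothed equilibria converging to $\bar x$. This applies to all limits if $n_\nu\ge\min\{m,n\}$.*

*(e) In all dimensions, $\bar x$ is C- and B-stationary for each leader whose reduced cost is regular in $x^\nu$ near $\bar x$. In the situation of (d), regularity at $\bar x$ suffices.*

*Proof.* (a) Each $(\bar x,\bar t)\in\mathcal Z$ gives a zero of $(\mathcal L,F+v)$ in some $\mathcal M$. By (N1), $\dim\mathcal M\ge n+m$. Thus (8) forces $\dim\Lambda=n$ and $\dim\mathcal F=|\beta|$, and the pair is simple. By Lemma 4.11, the compact set $\mathcal Z$ is discrete, hence finite, and each of its elements produces a curve.

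The curves are distinct for small $\varepsilon>0$, because $(x_\zeta(\varepsilon),t_\varepsilon(x_\zeta(\varepsilon)))\to\zeta$. Suppose that points $x^k\in\mathcal E_{\varepsilon_k}$ with $\varepsilon_k\downarrow0$ differed from all the $x_\zeta(\varepsilon_k)$. By compactness and Lemma 4.3, a subsequence of $(x^k,t_{\varepsilon_k}(x^k))$ would converge to a point of $\mathcal Z$. This contradicts Lemma 4.11(b).

(b) Let $\Pi$ be the projection onto $X$. The map $u\mapsto(\Pi u,u-\Pi u)$ is a homeomorphism of $\mathbb R^n$ onto the graph of $\mathcal N_X$. Robinson's normal map [19],
$$u\mapsto F_\varepsilon(\Pi u)+u-\Pi u,$$
differs from the identity by a bounded map, and its zeros correspond bijectively to $\mathcal E_\varepsilon$. It is injective near each zero by Lemma 4.11(c). The local degrees are therefore $\pm1$ and sum to $1$, so their number is odd.

(c) Fix $(\bar x,\bar t)\in\mathcal Z$ and $\nu$, and let $\bar v$ and $\Lambda$ be as above. Obtain $t'$ from $\bar t$ by Lemma 4.5, and let $\mathcal F$ be the relatively open face containing $t'$. Since $F^\nu(\bar x,t')=-\bar v^\nu$, the point $(\bar x,\bar v,y(\bar x),\lambda(\bar x),t')$ is a zero of $(\Psi,F^\nu+v^\nu)$. By (N2), the system
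$$\Psi=\rho\,r(t'),\qquad F^\nu+v^\nu=0$$
has solutions $(x_\rho,v_\rho,y_\rho,\lambda_\rho,t_\rho)\in\Lambda\times\mathbb R^{m+l}\times\mathcal F$ converging to this point as $\rho\downarrow0$.

The profile $x_\rho\in X$ has the index sets (4) for $t'$. Hence $t_\rho\in\mathcal C(x_\rho)$, and (RC$_\nu$) holds at $x_\rho$. Lemma 4.4(b) yields
$$-v_\rho^\nu=F^\nu(x_\rho,t_\rho)\in\partial_{x^\nu}\Theta^\nu(x_\rho).$$
As $v^\nu_\rho\in\mathcal N_{X^\nu}(x_\rho^\nu)$, we have $x_\rho\in\mathcal R^\nu$, and so $\bar x\in\operatorname{cl}\mathcal R^\nu$. The distance bound follows from (a).

(d) The first claim follows from (N3) and Theorem 4.7(a). Surjectivity of $D\Phi_0$ implies that of $D\Psi$, so (RC) holds at $\bar x$ and $|\beta(\bar x)|\le n$. By (F3), also $|\beta(\bar x)|\le m$.

(e) Since (RC) holds at $\bar x$, Theorem 4.7(c) applies. The last claim follows from (d) and the observation after Definition 3.2. ∎

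**Corollary 4.13.** *In a nondegenerate game, all limits are C-stationary Nash equilibria if $N=1$, if $m\le\min_\nu n_\nu$, or if every $\mathcal R^\nu$ is closed. If, for every $\nu$, each profile in $\mathcal R^\nu$ is a global best response of leader $\nu$, then all limits are Nash equilibria of the reduced game.*

*Proof.* Apply parts (c) and (d). For the last claim, note that each best-response graph is closed, because $\Theta^\nu$ is continuous. ∎

## 5 Examples

All examples have the same type of followers. Each variable $y_i$ ranges over $[0,10]$ and contributes $\frac12y_i^2-s_i(x)y_i$ to its owner's cost, where $s:\mathbb R^n\to\mathbb R^m$ is affine. The variables may be distributed among the followers in any way. Each $X^\nu$ is the box $[-1,1]^{n_\nu}$ and each $\theta^\nu$ is a polynomial, so Assumptions 3.1 and 4.9 hold. A perturbation replaces $s(x)$ by $s(x)+a+Ex$.

Let constraint $i\le m$ be $-y_i\le0$. Wherever all $s_i<10$, we have $y_i(x)=\max\{0,s_i(x)\}$, and (3) gives

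$$
W(x,t)=\operatorname{diag}(\tau_1,\dots,\tau_m)\,Ds,\qquad\tau_i:=1-t_i. \tag{9}
$$

We first show that the threshold in Theorem 4.12(d) is exact.

**Theorem 5.1.** *For any dimensions with $n_1<\min\{m,n\}$, there is a game such that, for every sufficiently small $p$, the $p$-perturbed game has a curve of smoothed equilibria converging to a point outside $\mathcal R^1$.*

*Proof.* We have $N\ge2$ and $k:=n_1+1\le m$. Put $\mu:=1/(4n_1)$ and
$$s_i=x^1_i+x^2_1\quad(i<k),\qquad s_k=-\sum_{i<k}x^1_i+x^2_1,\qquad s_i=1\quad(i>k).$$
The leaders' costs are
$$\theta^1=\sum_{i<k}(y_i-2\mu x^1_i)-y_k,\qquad\theta^2=y_k-\mu x_1^2+\tfrac12\sum_{j\ge2}(x^2_j)^2,\qquad\theta^\nu=\tfrac12\|x^\nu\|^2\quad(\nu\ge3).$$
At $x=0$ we have $\alpha=\emptyset$ and $\beta=\{1,\dots,k\}$. Take $\Lambda=\operatorname{int}X\times\{0\}$. By (9), the square system $\Phi_0=0$ is affine. It states that $\lambda=0$ and $y=s(x)$, that
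$$s_1=\dots=s_k=0,\qquad\tau_i+\tau_k=2\mu\quad(i<k),\qquad\tau_k=\mu,$$
and that all coordinates of $x$ other than $x^1$ and $x^2_1$ vanish. Its unique solution has $x=0$ and $\tau_1=\dots=\tau_k=\mu$, so this is a simple pair.

By the implicit function theorem, for small $p$ the perturbed game has a nearby simple pair with the same index sets. Lemma 4.11 gives a curve of smoothed equilibria converging to its $x$-part $\bar x\in\operatorname{int}X$.

The perturbed functions $s_1,\dots,s_k$ vanish at $\bar x$. For $p=0$, their gradients in $x^1$ are the unit vectors and $-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. For small $p$, these gradients remain nonzero and satisfy a linear relation with positive coefficients.

Fix the rivals at $\bar x^{-1}$. For almost every $x^1$ near $\bar x^1$, all of $s_1,\dots,s_k$ are nonzero, and so at least one is positive. Set $\tau_i=1$ if $s_i>0$ and $\tau_i=0$ otherwise. At these points,
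$$\mathbf 1^\top\nabla_{x^1}\Theta^1=\sum_{i<k}\tau_i+n_1\tau_k-\tfrac12+O(\|p\|)\ge\tfrac14 .$$
Every element of $\partial_{x^1}\Theta^1(\bar x)$ satisfies the same lower bound. Hence $\bar x\notin\mathcal R^1$. ∎

The next result shows that a different algorithm cannot restore C-stationarity in general.

**Theorem 5.2.** *Consider three leaders with scalar strategies $x_\nu\in[-1,1]$ and three followers. With indices taken modulo $3$, let*
$$s_i(x)=x_i+2x_{i+1}-2x_{i-1},\qquad\theta^\nu(x,y)=y_{\nu-1}-y_{\nu+1}-x_\nu .$$
*For every sufficiently small $p$, the $p$-perturbed game has no C-stationary Nash equilibrium.*

*Proof.* Write $s^0$ for the displayed map and $s$ for its perturbation. Take $p$ so small that $|s_i-s_i^0|<1/10$ on $X$. The upper bounds on $y$ are then inactive near $X$.

As $x_\nu$ increases, $s_{\nu-1}$ increases and $s_{\nu+1}$ decreases. Where both are nonzero, the slope of $\Theta^\nu$ in $x_\nu$ is $2j-1+O(\|p\|)$, where $j$ counts how many of the two are positive. For small $p$, every $x\in\mathcal R^\nu$ therefore obeys two rules:

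1. If $s_{\nu-1}$ and $s_{\nu+1}$ are both negative, then $x_\nu=1$.
2. If one of them is positive, or both are zero, then $x_\nu=-1$.

In the case where both are zero, one of them is positive on each side of $x_\nu$, so both one-sided slopes are positive.

Suppose that $x\in\bigcap_\nu\mathcal R^\nu$, and let $J:=\{i\mid s_i(x)\ge0\}$. The rules and the error bound are invariant under cyclic shifts, so four cases suffice.

*Case $J=\emptyset$.* Rule 1 gives $x=(1,1,1)$. Then $s_1^0=1$, contradicting $s_1<0$.

*Case $J=\{1,2,3\}$.* Rule 2 gives $x=(-1,-1,-1)$. Then $s^0_1=-1$, contradicting $s_1\ge0$.

*Case $J=\{1\}$.* Rule 1 gives $x_1=1$. If $s_1>0$, then $x_2=x_3=-1$ and $s_3^0=3$, contradicting $s_3<0$. If $s_1=0$, then $s_1+2s_3<0$, whereas $s_1^0+2s_3^0=5-2x_2\ge3$.

*Case $J=\{1,2\}$.* Rule 2 gives $x_3=-1$. If $s_1>0$, then $x_2=-1$ and $s_2^0=-3-2x_1\le-1$, contradicting $s_2\ge0$. If $s_1=0$, then $2s_2-s_1\ge0$, whereas $2s_2^0-s_1^0=-6-5x_1\le-1$.

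Each case contradicts the bound $|s_i-s_i^0|<1/10$. ∎

**Remark.** For almost every small $p$, Theorem 4.12 shows that $\bigcap_\nu\operatorname{cl}\mathcal R^\nu$ is nonempty in this game, while $\bigcap_\nu\mathcal R^\nu$ is empty. The approximating profiles in Theorem 4.12(c) must therefore be allowed to depend on the leader. The example also shows that Lipschitz costs and compact convex strategy sets do not ensure a Clarke–Nash equilibrium. The general existence statement in [22, Proposition 2.1] thus needs a further hypothesis, such as the potential structure used elsewhere in that paper.

For $p=0$, the matrix $Ds$ is the identity plus a skew-symmetric matrix, and $F^\nu=2\tau_{\nu-1}+2\tau_{\nu+1}-1$. Thus $x=0$ with $\tau_i=1/4$ is a simple pair. The origin is a limit of smoothed equilibria and satisfies (RC). Each function $\Theta^\nu(x_\nu,0)=x_\nu$ is regular, yet the origin is not stationary. Regularity at $x^*$ alone is therefore insufficient in Theorem 4.7(c).

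Finally, some games must be excluded even when there is one leader.

**Example 5.3.** Let $N=n=1$, $s_1=x$, $s_2=2x$ and $\theta=2y_1-y_2+x/10$. Then $\Theta(x)=x/10$, so $\mathcal R^1=\{-1\}$. Each component $y$ of the smoothed response satisfies
$$y-s=\frac{\varepsilon^2}{y}-\frac{\varepsilon^2}{10-y},\qquad\frac{dy}{ds}=\Bigl(1+\frac{\varepsilon^2}{y^2}+\frac{\varepsilon^2}{(10-y)^2}\Bigr)^{-1}.$$
For $s=\varepsilon u$ and $\varepsilon\downarrow0$, it follows that
$$\frac y\varepsilon\to\frac{u+\sqrt{u^2+4}}2,\qquad\frac{dy}{ds}\to\frac12\Bigl(1+\frac u{\sqrt{u^2+4}}\Bigr).$$
Hence $\Theta_\varepsilon'(0)=1/10$, while
$$\Theta_\varepsilon'(\varepsilon)\to\frac1{\sqrt5}-\frac1{\sqrt2}+\frac1{10}<0 .$$
For every small $\varepsilon$, the interval $(0,\varepsilon)$ contains a point of $\mathcal E_\varepsilon$. These points converge to $0\notin\operatorname{cl}\mathcal R^1$. Thus neither (RC) in Theorem 4.7 nor the exceptional set in Theorem 4.12 can be omitted. In particular, (JI) is not automatic along smoothed equilibria when $N=1$, although a remark in [14] suggests that it is.

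## 6 Conclusion

We have analyzed response smoothing for MLMFGs without assuming the Jacobian inclusion. For almost every perturbation of a smooth game, the smoothed equilibria lie on finitely many curves and converge at the rate $O(\varepsilon)$. The inclusion, and with it C-stationarity for leader $\nu$, is guaranteed generically exactly when $n_\nu\ge\min\{m,n\}$. Below this threshold, each limit still lies in the closure of every leader's stationary set, and it is B-stationary if the reduced costs are regular nearby. Without such conditions, a C-stationary equilibrium need not exist.

These results describe the equilibria of the smoothed games. They do not bound the cost of computing one, which remains a separate question.
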